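\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gc}{G_{\mathrm{cvx}}}
\newcommand{\Gm}{G_{\mathrm{mom}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{The Exact Price of Learning Before Optimizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The costs in an optimization problem are often assembled from several predicted quantities, such as a demand and a travel time. Cameron, Hartford, Lundy and Leyton-Brown showed that predicting the mean of each quantity and then optimizing can be unboundedly worse than end-to-end learning. Their theorem concerns one two-stage method and has no matching upper bound. We analyze the \emph{best} two-stage method, allowing any convex training loss in the first stage and any decision rule in the second. When costs are products of $k$ out of $n$ targets in $[0,1]$, every method with at most $\binom nk-2$ outputs has an unbounded gap, and one more output removes the gap. For every continuous nonnegative function of two bounded targets, we determine the exact limiting gap of the best method with between $2n$ and $n^{2-\eta}$ outputs. For products of targets in $[1,R]$ it is $(R+1/R)/2$. For first stages that predict expectations, we find the exact limit for functions of any number of targets, throughout each range $n^t\ll m\ll n^{t+1}$ of the number $m$ of outputs. Finally, for products of $k$ out of $6k$ targets in $[1,R]$, any $e^{o(k)}$ expectations leave a gap of $R^{k-o(k)}$, although a gap of $R^k$ is achievable with no data. End-to-end learning is optimal in all of these settings.
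\end{abstract}

\section{Introduction}\label{sec:intro}

A planner rarely knows the costs that she is asked to minimize. A shipper who chooses which goods to send along which route, for example, pays the product of an uncertain demand and an uncertain travel time. In the \emph{two-stage} approach, a model is trained to predict such targets, and its predictions are later handed to an optimizer. In the \emph{end-to-end} approach, the model is trained on the cost of the decisions that it induces \citep{donti,wilder}.

\citet{cameron} showed that the difference survives unlimited data and model capacity. In their setting each coefficient of the objective is a function $\gamma$ of two targets. Their two-stage method, which we call the \emph{plug-in method}, applies $\gamma$ to the means of the targets. Their main theorem states that for $\gamma(a,b)=ab$ the ratio of its loss to the end-to-end loss is unbounded. They also exhibit a gap, of unspecified size, for nonlinear $\gamma$ in general.

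This leaves open whether the fault lies with the two stages or only with the plug-in method. The first stage could also predict variances, quantiles, or the expectations of cleverly designed features of all the targets. The second stage could hedge against the correlations that it cannot see. We ask how much such repairs can achieve. Our first stage makes $m$ predictions about $n$ targets by minimizing an arbitrary convex loss. It knows $\gamma$, but not which targets the downstream problem will combine. Our second stage sees the problem and is unrestricted.

We prove three main results. (1)~For products of $k$ targets in $[0,1]$, \emph{every} method with $m\le\binom nk-2$ has an unbounded gap, and this threshold is exact (Theorem~\ref{thm:threshold}). The theorem of Cameron et al.\ follows by taking $k=2$ and the plug-in method. (2)~For general $\gamma$, the best gap achievable by predicting expectations is a staircase in $m$. Whenever $n^t\ll m\ll n^{t+1}$, it converges to a constant $\Gamma_t(\gamma)$ defined by $t$-wise marginals. For functions of two targets, arbitrary convex losses give the same staircase on the scale of powers of $n$ (Theorem~\ref{thm:staircase}). (3)~For long products of targets bounded away from zero, subexponentially many expectations give the same exponential gap as ignoring the data (Theorem~\ref{thm:long}).

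Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:theory} states the results. Section~\ref{sec:case} works out the constants for demand-weighted costs, and Section~\ref{sec:apps} explains when the bounds apply. Section~\ref{sec:conclusions} concludes, and the appendix contains the proofs.

\section{Related Work}\label{sec:related}

End-to-end training through an optimizer was developed by \citet{donti}, \citet{wilder} and \citet{spo}, among others; \citet{liu} gives a recent overview. Much of the theory compares the statistical efficiency of the two approaches \citep[e.g.,][]{elmachtoub}. In the absence of estimation error, \citet{cameron} related their gap to the price of correlation of \citet{agrawal}. \citet{homem} and \citet{schutte} then studied when a single forecast can induce an optimal decision, which concerns the end-to-end side of the gap. To our knowledge, the worst-case ratio of the best two-stage method has not been determined before.

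The closest results on the two-stage side bound the prediction dimension of convex surrogate losses \citep{ramaswamy,finocchiaro,zhang}. These bounds rule out \emph{exact} optimality, and by themselves would allow a ratio of $1.01$. We borrow their subgradient argument (Lemma~\ref{lem:flat}), of which Theorem~\ref{thm:threshold} and Proposition~\ref{prop:known} are short applications. \citet{gopalan} connect sufficient statistics for a family of losses to approximate rank, with additive error. We need multiplicative error, with sharp constants in Theorem~\ref{thm:staircase} and exponentially large factors in Theorem~\ref{thm:long}.

Several of our tools come from elsewhere. Lemma~\ref{lem:sandwich} is a multiplicative form of the duality between bounded indistinguishability and low-degree approximation \citep{bogdanov}. The averaging step in Theorem~\ref{thm:staircase} follows the pattern matrix method of \citet{sherstov}, and Lemma~\ref{lem:weights} is a change of density in the style of \citet{lewis}. The proof of Lemma~\ref{lem:rank} combines matrix scaling, used for rank bounds by \citet{barak}, with Hadamard's three-circle theorem, used for population recovery by \citet{moitra}.

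\section{Characterizing the Gap for Every Two-Stage Method}\label{sec:theory}

We work in the error-free setting of \citet{cameron}, in which each learner minimizes its population loss exactly. We condition on the observed features and omit them from the notation. The targets $y\in I^n$, where $I$ is a compact interval, have an unknown distribution $P$. All distributions have finite support.\footnote{This convention only strengthens the lower bounds. Our explicit methods have the same guarantees for all Borel distributions. When $\gamma>0$, so does the method of Theorem~\ref{thm:staircase}(i), up to a factor $1+\epsilon$, if the targets are first rounded to a fine grid.} Let $k\ge2$ and $n\ge 2k$, and let $\gamma:I^k\to[0,\infty)$ be continuous and not identically zero. A \emph{problem} has the objective
\begin{equation}\label{eq:problem}
f(y,z)=C+\sum_{i=1}^d\gamma(y_{S_i})\,f_i(z),\qquad z\in Z.
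\end{equation}
Here $C>0$, the feasible set $Z$ is compact, the $f_i$ are continuous and nonnegative, and $S_1,\dots,S_d$ are disjoint $k$-tuples of distinct indices. For $k=2$ this is the objective of Cameron et al., with nonnegative costs so that ratios are meaningful. The loss of a decision is $\loss_P(z)=\E_P f(y,z)$.

The end-to-end approach outputs a forecast $\hat y\in I^n$ and minimizes $f(\hat y,\cdot)$. It chooses $\hat y$ so that the resulting decision has the least loss. As Cameron et al.\ observed, this is optimal.

\begin{lemma}\label{lem:e2e}
For every problem and every $P$, the end-to-end loss is $\min_{z\in Z}\loss_P(z)$.
\end{lemma}

\begin{definition}[Two-Stage Method]
A two-stage method with $m$ outputs consists of a loss $\ell:\reals^m\times I^n\to\reals$, convex in its first argument, and a decision rule. The first stage returns a minimizer $r$ of $\E_P\ell(r,y)$, which we require to exist. The decision rule is any map from $r$ and the problem to a decision $z\in Z$. The \emph{gap} of the method is the supremum of $\loss_P(z)/\min_{Z}\loss_P$ over all problems, distributions $P$ and minimizers $r$.
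\end{definition}

A \emph{moment method} uses $\ell(r,y)=\|r-\phi(y)\|^2$ for an arbitrary $\phi:I^n\to\reals^m$, and so returns $\E_P\phi$. The plug-in method is a moment method with $\phi(y)=y$. Other convex losses yield quantiles, expectiles and Huber estimates. Let $\Gc(n,m)$ be the infimum of the gap over all two-stage methods with at most $m$ outputs, and $\Gm(n,m)$ the infimum over moment methods. Then $1\le\Gc\le\Gm$.

All of our hard problems are linear programs over a probability simplex $\Delta_d$. A random decision can then be replaced by its mean, so our lower bounds also cover randomized decision rules.

We begin by extending the unbounded gap from the plug-in method to all methods below an exact size.

\begin{theorem}\label{thm:threshold}
Let $\gamma$ be the product of $k$ targets in $[0,1]$, and let $n\ge2k+1$.
\begin{enumerate}
\item[(i)] If $m\le\binom nk-2$, then every two-stage method with $m$ outputs has an infinite gap, even on problems with $d=2$.
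\item[(ii)] If $m\ge\binom nk-1$, then $\Gc(n,m)=1$.
\end{enumerate}
\end{theorem}

The proof moves the distribution, without changing the prediction, until one expected coefficient vanishes. If coefficients may share targets, the same argument defeats methods that know the problem in advance.

\begin{proposition}\label{prop:known}
In the setting of Theorem~\ref{thm:threshold}, let $N=\binom nk$ and $B>0$. Consider the single objective $1+BN\sum_{|S|=k}\gamma(y_S)z_S$ over $z\in\Delta_N$. The end-to-end approach, with its $n$ outputs, is optimal for every $P$. Every two-stage method with at most $N-2$ outputs has gap at least $1+B$ on this objective.
\end{proposition}

These two results rely on coefficients that can vanish. Our next theorem applies to every $\gamma$ and identifies the gap whether it is finite or not.

\begin{definition}[Marginal Ratio]
For $0\le t\le k$, let $\Gamma_t(\gamma)$ be the least $K$ such that $\E_P\gamma\le K\,\E_Q\gamma$ whenever $P$ and $Q$ are distributions on $I^k$ with the same marginal on every set of $t$ coordinates. If there is no such $K$, let $\Gamma_t(\gamma)=\infty$.
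\end{definition}

Thus $\Gamma_0=\max\gamma/\min\gamma$ and $\Gamma_k=1$. By Lemma~\ref{lem:sandwich}, $\Gamma_t$ is also the least $K$ such that $\gamma\le v\le K\gamma$ for some sum $v$ of functions of $t$ variables.

\begin{theorem}\label{thm:staircase}
Fix $\gamma$, an integer $0\le t<k$, and $\eta>0$, and let $m=m(n)$.
\begin{enumerate}
\item[(i)] If $m\ge\binom kt n^t$, then $\Gc(n,m)\le\Gm(n,m)\le\Gamma_t(\gamma)$.
\item[(ii)] If $m=o(n^{t+1})$, then $\liminf_{n\to\infty}\Gm(n,m)\ge\Gamma_t(\gamma)$.
\item[(iii)] If $t\le1$ and $m\le n^{t+1-\eta}$, then $\liminf_{n\to\infty}\Gc(n,m)\ge\Gamma_t(\gamma)$.
\end{enumerate}
\end{theorem}

In particular, $o(n^{t+1})$ expectations of arbitrary functions of all the targets are asymptotically worth no more than the $t$-wise marginals. For the lower bounds, we plant nearly extremal distributions on randomly chosen tuples of targets. The first stage can almost not tell which tuple is the cheap one. We then perturb the distributions so that it cannot tell at all. For general convex losses, the difficulty is to do so while keeping the prediction fixed and the probabilities nonnegative.

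For the pairwise coefficients of Cameron et al., we obtain an exact value.

\begin{corollary}\label{cor:pairs}
Let $k=2$ and $2n\le m\le n^{2-\eta}$. Then $\Gc(n,m)\to\Gamma_1(\gamma)$. The limit exceeds $1$ unless $\gamma(a,b)=u(a)+v(b)$ for some functions $u$ and $v$.
\end{corollary}

For comparison, we also compute the gap of the plug-in method.

\begin{proposition}\label{prop:plugin}
If $\gamma>0$, the gap of the plug-in method is exactly $\kappa^+\kappa^-$, where
\[
\kappa^+=\sup_P\frac{\E_P\gamma}{\gamma(\E_Py)},\qquad
\kappa^-=\sup_P\frac{\gamma(\E_Py)}{\E_P\gamma},
\]
and $P$ ranges over distributions on $I^k$.
\end{proposition}

We now let the number of factors grow. If $\gamma$ is the product of $k$ targets in $[1,R]$, treating every coefficient as $1$ gives a gap of at most $R^k$. Prediction improves on this very slowly.

\begin{theorem}\label{thm:long}
Let $\gamma$ be the product of $k$ targets in $[1,R]$, with $R>1$, and let $b=\lfloor n/(2k)\rfloor$.
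\begin{enumerate}
\item[(i)] For every $m$,
\[
\Gc(n,m)\ge\frac{R^k}{4(m+1)}\Big(1+\frac{R-1}{b}\Big)^{-k}.
\]
\item[(ii)] If $b\ge3$, then for every $m$ and every real $L\ge1$,
\[
\Gm(n,m)\ge\frac{R^k}{4(m+1)^L}\exp\Big(-\frac{kR^2}{(b-1)^L}\Big).
\]
\item[(iii)] If $0\le t\le k$ and $m\ge\binom nt$, then $\Gm(n,m)\le R^{k-t}$.
\end{enumerate}
\end{theorem}

Part (i) shows that when $b\ge kR$, a method with $m$ outputs gains at most a factor $4e(m+1)$ over $R^k$. Part (ii) gives the sharp exponent with only linearly many targets.

\begin{corollary}\label{cor:long}
Fix $R>1$ and $c\ge6$, and let $k\to\infty$ with $6k\le n\le ck$. Then $\Gm(n,m)=R^{k-o(k)}$ if and only if $\log(m+1)=o(k)$.
\end{corollary}

Part (ii) rests on a rank bound that tolerates exponentially large entrywise errors. For $x,s\in[b]^k$, let $a(x,s)$ be the number of coordinates in which they agree.

\begin{lemma}\label{lem:rank}
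Let $b\ge3$ and $R,L\ge1$. If a matrix $F$ of rank at most $M$ satisfies
$R^{a(x,s)}\le F(x,s)\le KR^{a(x,s)}$ for all $x,s\in[b]^k$, then
\[
K\ge R^kM^{-L}\exp\big(-kR^2(b-1)^{-L}\big).
\]
\end{lemma}

\section{Case Study: Demand-Weighted Costs}\label{sec:case}

Suppose that each cost is a demand times a travel time, and that each of these is known in advance to within a factor $R$. After a change of units, $\gamma(a,b)=ab$ on $[1,R]^2$.

\begin{proposition}\label{prop:constants}
For this $\gamma$, we have $\kappa^+=\kappa^-=(R+1)^2/(4R)$ and $\Gamma_1=(R^2+1)/(2R)$. A gap of at most $\Gamma_1$ is achieved by predicting the $n$ means and replacing each coefficient $\E[ab]$ by
\begin{equation}\label{eq:rule}
\tfrac12(R+1)(\E a+\E b)-R.
\end{equation}
\end{proposition}

Table~\ref{tab:gaps} collects the resulting gaps. The gap of the plug-in method grows quadratically in $R$. Rule~\eqref{eq:rule}, which adds the two predictions where the plug-in method multiplies them, makes the growth linear. By Theorem~\ref{thm:staircase}, no method with $n^{2-\eta}$ outputs does asymptotically better.

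\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Method & Gap & Value at $R=10$\\
\hline
Best two-stage, $m\le n^{1-\eta}$ & $R^2$ & $100$\\
Plug-in, $m=n$ & $(R+1)^4/(16R^2)$ & $9.15$\\
Best two-stage, $n\le m\le n^{2-\eta}$ & $(R^2+1)/(2R)$ & $5.05$\\
Best two-stage, $m\ge\binom n2$ & $1$ & $1$\\
End-to-end, $n$ outputs & $1$ & $1$\\
\hline
\end{tabular}
\caption{Gaps for $\gamma(a,b)=ab$ on $[1,R]^2$, as $n\to\infty$.}\label{tab:gaps}
\end{table}

\section{Two-Stage Optimization with Shared Forecasts in Applications}\label{sec:apps}

Our lower bounds apply when a forecast must be ready for many combinations of targets. One example is a forecasting team that serves planners who have yet to assign goods to routes. Another is a single problem that itself chooses the combination, as in Proposition~\ref{prop:known}. Some such condition is necessary. If only $d$ known coefficients will ever matter, then predicting their $d$ expectations removes the gap.

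Some restriction on the first stage is also necessary, since one real number can encode a whole distribution. Our restriction is convexity of the loss in the prediction; the model that maps features to predictions is arbitrary. We make no claim about first stages that supply sampled scenarios, such as those studied by \citet{hong}.

The guarantee for rule~\eqref{eq:rule} does not use disjointness of the tuples. It therefore also holds, relative to the true optimum, for demand-weighted facility location with bounded targets, where one demand enters many coefficients.

\section{Conclusions}\label{sec:conclusions}

The advantage of end-to-end learning identified by \citet{cameron} persists under every convex training loss and every decision rule, until the first stage predicts nearly as many numbers as there are pairs of targets. We determined the size of this advantage for every pairwise coefficient function, and for moment methods with any number of targets per coefficient. We have not determined it for general convex losses when $t\ge2$, or at the edges $m=\Theta(n^{t+1})$ of the staircase.

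\appendix
\section{Appendix}

Two distributions \emph{agree on} a space $V$ of functions if they give every $v\in V$ the same expectation. We first prove three auxiliary lemmas.

\begin{lemma}\label{lem:flat}
Let $r$ minimize $\E_\mu\ell(\cdot,y)$. There is a map $g$ from the support of $\mu$ to $\reals^m$ such that $\E_\mu g=0$, and such that $r$ minimizes $\E_P\ell(\cdot,y)$ for every distribution $P$ on that support with $\E_Pg=0$.
\end{lemma}

\begin{proof}
The sum rule for subdifferentials of finite convex functions gives $g(y)\in\partial_r\ell(r,y)$ with $\E_\mu g=0$. For every $P$ on the support of $\mu$, the vector $\E_Pg$ is a subgradient of $\E_P\ell(\cdot,y)$ at $r$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $V$ be a finite-dimensional space of functions containing the constants, or the space of sums of functions of $t$ variables on $I^k$. Suppose that $K<\infty$ and that $\E_P\gamma\le K\E_Q\gamma$ whenever $P$ and $Q$ agree on $V$. Then $\gamma\le v\le K\gamma$ for some $v\in V$. The converse also holds.
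\end{lemma}

\begin{proof}
For a finitely supported signed measure $\nu$, let $\pi(\nu)$ list the integrals of a basis of $V$ in the first case, and the $t$-wise marginals of $\nu$ in the second. On the image of $\pi$, define
\[
\Phi(u)=\inf\Big\{K\!\int\!\gamma\,d\nu^+-\int\!\gamma\,d\nu^-:\ \nu^\pm\ge0,\ \pi(\nu^+-\nu^-)=u\Big\},
\]
with $\nu^\pm$ finitely supported. If $\pi(\nu^+)=\pi(\nu^-)$, the two measures have equal mass, so the hypothesis gives $\Phi(0)=0$. Adding a fixed representation of $-u$ to any representation of $u$ then shows that $\Phi(u)>-\infty$. Thus $\Phi$ is finite and sublinear. By the Hahn--Banach theorem there is a linear functional $\Lambda\le\Phi$, which we extend linearly to the space of all lists. The function $v(y)=\Lambda(\pi(\delta_y))$ lies in $V$. Taking $(\nu^+,\nu^-)=(\delta_y,0)$ gives $v(y)\le K\gamma(y)$, and taking $(0,\delta_y)$ gives $-v(y)\le-\gamma(y)$.

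Conversely, such a $v$ gives $\E_P\gamma\le\E_Pv=\E_Qv\le K\E_Q\gamma$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $V\subseteq L^2(\mu)$ have dimension $M\ge1$, and let $T>0$. There is a function $w$ with values in $(0,1]$ such that $\E_\mu(1-w)\le M/(2T^2)$ and, on the support of $\mu$,
\[
|wv|\le T\,(\E_\mu wv^2)^{1/2}\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
Let $u(y)\in\reals^M$ list a basis of $V$. Over positive definite matrices $A$, minimize
\[
2T\,\E_\mu\sqrt{T^2+u^\top Au}-\log\det A.
\]
By linear independence, the first term is at least a positive constant times $\sqrt{\|A\|}$. Hence the sublevel sets are compact and a minimizer $A$ exists. Put $\lambda=u^\top Au$ and $w=T/\sqrt{T^2+\lambda}$. Stationarity gives $\E_\mu wuu^\top=A^{-1}$, so $\E_\mu w\lambda=M$. Since
\[
1-w=w\big(\sqrt{1+\lambda/T^2}-1\big)\le w\lambda/(2T^2),
\]
the first claim follows. For $v=c^\top u$, Cauchy--Schwarz gives $v^2\le\lambda\,c^\top A^{-1}c=\lambda\,\E_\mu wv^2$. The second claim follows because $w\sqrt\lambda\le T$.
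\end{proof}

We will also use the following observation. Suppose that the second stage has estimates $\hat c_i$ with
\begin{equation}\label{eq:estimates}
\theta\,\E_P\gamma(y_{S_i})\le\hat c_i\le K\theta\,\E_P\gamma(y_{S_i})\qquad\text{for all }i,
\end{equation}
for some $\theta>0$ and $K\ge1$. Then a minimizer $z$ of $\sum_i\hat c_if_i$ is within a factor $K$ of optimal. Indeed, for any $z^*\in Z$,
\[
\loss_P(z)-C\le\theta^{-1}\sum_i\hat c_if_i(z)\le\theta^{-1}\sum_i\hat c_if_i(z^*)\le K\big(\loss_P(z^*)-C\big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:e2e}]
The image of $\gamma$ is an interval, so it contains each $\E_P\gamma(y_{S_i})$. The tuples are disjoint, so some $\hat y\in I^n$ has $\gamma(\hat y_{S_i})=\E_P\gamma(y_{S_i})$ for all $i$. Then $f(\hat y,\cdot)=\loss_P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Let $N=\binom nk$, and let $\mu$ be uniform on the indicator vectors $\one_S$ of the $k$-subsets of $[n]$. Any distribution $Q$ on these points has $\E_Q\gamma(y_S)=Q(\one_S)$. Take a first-stage output $r$ for $\mu$, and take $g$ from Lemma~\ref{lem:flat}. The conditions $\sum_SQ(\one_S)=1$ and $\E_Qg=0$ are $m+1<N$ linear equations. Their solutions therefore include a line through $\mu$. This line meets the simplex in a segment with $\mu$ in its interior, and $r$ is a minimizer for every distribution on the segment.

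Let $Q$ be an endpoint. It has both zero and positive coordinates. The graph that joins disjoint $k$-sets is connected, because for $n\ge2k+1$ two sets that differ by one swap have a common neighbor. So there are disjoint $S,S'$ with $Q(\one_S)=0<Q(\one_{S'})$. Consider
\[
f(y,z)=\epsilon^2+\gamma(y_S)z_1+\epsilon\,\gamma(y_{S'})z_2,\qquad z\in\Delta_2,
\]
and let $z$ be the decision made from $r$. If $z_1\ge1/2$, the ratio under $\mu$ is at least $1/(2N\epsilon^2+2\epsilon)$. Otherwise, the ratio under $Q$ is at least $Q(\one_{S'})/(2\epsilon)$. Both bounds tend to infinity as $\epsilon\to0$.

(ii) Fix a $k$-set $S_0$, let $W(y)=\sum_S\gamma(y_S)$, and use the convex loss
\[
\ell(r,y)=\sum_{S\ne S_0}\big(W(y)r_S^2-2\gamma(y_S)r_S\big).
\]
The second stage sets $r_{S_0}=1-\sum_{S\neq S_0}r_S$ and uses $\hat c_i=r_{S_i}$. If $\E_PW>0$, then $r_S=\E_P\gamma(y_S)/\E_PW$ for all $S$, so \eqref{eq:estimates} holds with $K=1$. If $\E_PW=0$, every $r$ is a minimizer and every decision is optimal.
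\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
The forecast that equals $1/2$ on $S$ and $1$ elsewhere makes $z_S=1$ the unique solution. The end-to-end approach can thus reach every vertex, and so is optimal.

For the lower bound, take $r$ and the segment from the previous proof, and let $z$ be the decision made from $r$. The linear function $Q\mapsto\sum_Sz_SQ(\one_S)$ equals $1/N$ at $\mu$, so it is at least $1/N$ at one endpoint. There the loss of $z$ is at least $1+B$. The optimal loss is $1$, since that endpoint has a zero coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staircase}(i)]
Assume $\Gamma_t<\infty$. Lemma~\ref{lem:sandwich} gives $v=\sum_{|J|=t}v_J$ with $\gamma\le v\le\Gamma_t\gamma$, where $v_J$ depends on the coordinates in $J\subseteq[k]$. Predict $\E_Pv_J(y_{i_1},\dots,y_{i_t})$ for every $J$ and every $t$-tuple of indices. These $\binom ktn^t$ numbers determine $\hat c_i=\E_Pv(y_{S_i})$, which satisfies \eqref{eq:estimates} with $\theta=1$ and $K=\Gamma_t$.
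\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staircase}(ii) and (iii)]
We may assume $\Gamma_t>1$ and $\eta\le1$. Fix $d\ge2$ and $C>0$. Fix distributions $P,Q$ on $I^k$ with equal $t$-wise marginals and with $p=\E_P\gamma>q=\E_Q\gamma$. Asymptotic notation refers to $n\to\infty$ with these choices fixed, and is uniform over methods.

\medskip\noindent\emph{Step 1: planted distributions.}
Let $b=\lfloor n/(dk)\rfloor$. Form $dk$ disjoint groups of $b$ targets, indexed by $(i,j)\in[d]\times[k]$, and hold any remaining targets constant. Let $\nu_j$ be the average of the $j$th marginals of $P$ and $Q$. Let $\mu$ be the product distribution in which each target of group $(i,j)$ has law $\nu_j$. Norms and inner products refer to $\mu$.

A \emph{selection} $\sigma$ picks one target from each group. Its picks from groups $(i,1),\dots,(i,k)$ form a tuple $S_i$. For $a\in\{0,\dots,d\}$, define $D_a^\sigma$ as follows. The tuple $y_{S_i}$ has law $Q$ if $i=a$ and law $P$ otherwise. Each unselected target has its law under $\mu$. The tuples and the unselected targets are mutually independent. For $a\in[d]$, define a function on the support of $\mu$ by
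\[
\psi_a^\sigma=\frac{D_a^\sigma-D_0^\sigma}{\mu}\quad\text{in case (ii)},\qquad
\psi_a^\sigma=\frac{D_a^\sigma-\mu}{\mu}\quad\text{in case (iii)}.
\]
This function depends only on the $dk$ selected targets, and $|\psi_a^\sigma|\le H$ for a constant $H$ independent of $n$ and $\sigma$. The two distributions in each numerator have equal $t$-wise marginals; in case (iii) this uses $t\le1$. Hence $\psi_a^\sigma$ is orthogonal to every function of at most $t$ targets.

\medskip\noindent\emph{Step 2: choosing the selection.}
Let $\epsilon^2=dH^2(m+1)b^{-(t+1)}$, which tends to zero. We claim that for every subspace $W\subseteq L^2(\mu)$ of dimension at most $m+1$, some $\sigma$ satisfies
\begin{equation}\label{eq:small}
\|\Pi_W\psi_a^\sigma\|_2\le\epsilon\qquad\text{for all }a\in[d],
\end{equation}
where $\Pi_W$ is the orthogonal projection.

We use the orthogonal decomposition $v=\sum_{U\subseteq[n]}v_U$ of a function on a product space \citep[Chapter~8]{odonnell}. The component $v_U$ depends only on the targets in $U$, and is orthogonal to every function that omits one of them. The \emph{degree} of $v$ is the largest $|U|$ with $v_U\ne0$. Only components with $U\subseteq\sigma$ and $|U|>t$ contribute to $\langle v,\psi_a^\sigma\rangle$. A uniformly random $\sigma$ contains $U$ with probability at most $b^{-|U|}$. By Cauchy--Schwarz,
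\[
\E_\sigma\langle v,\psi_a^\sigma\rangle^2\le H^2\sum_{|U|>t}\Pr[U\subseteq\sigma]\,\|v_U\|_2^2\le H^2b^{-(t+1)}\|v\|_2^2.
\]
Summing over $a$ and an orthonormal basis of $W$ proves the claim.

In each case we now choose $W$, fix $\sigma$ as in \eqref{eq:small}, and drop the superscript. We construct distributions $\tilde D_1,\dots,\tilde D_d$ that share a first-stage output, with $\tilde D_a$ at total variation distance $o(1)$ from $D_a$.

\medskip\noindent\emph{Step 3: the correction in case (ii).}
Let $W$ be spanned by $1$ and the coordinates of $\phi$. Put $e_a=\Pi_W\psi_a$ and $e=\sum_a|e_a|$, and define
\[
\tilde D_a=\frac{D_a+(e-e_a)\mu}{1+\E_\mu e}.
\]
The numerator is nonnegative. For $v\in W$ we have $\langle v,e_a\rangle=\E_{D_a}v-\E_{D_0}v$, so the integral of $v$ against the numerator is $\E_{D_0}v+\langle v,e\rangle$. Taking $v=1$ shows that $\tilde D_a$ is a distribution. The integral does not depend on $a$, so the $\tilde D_a$ give $\phi$ the same expectation. Finally, $\|e\|_1\le d\epsilon$, so $\tilde D_a$ is within $O(\epsilon)$ of $D_a$.

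\medskip\noindent\emph{Step 4: the correction in case (iii).}
Here $\epsilon=O(n^{-\eta/2})$. Let $r$ be a first-stage output for $\mu$, take $g$ from Lemma~\ref{lem:flat}, and let $V$ be spanned by $1$ and the coordinates of $g$. We need each $\tilde D_a$ to agree with $\mu$ itself on $V$.

Apply Lemma~\ref{lem:weights} with $T=n$ to obtain $w$. Since $m\le n^{2-\eta}$, we have $\E_\mu(1-w)=o(1)$. Let $W$ be the image of $\{wv:v\in V\}$ under orthogonal projection onto the functions of degree at most $dk$. Put $e_a=\Pi_W\psi_a$. The function $\psi_a-e_a$ has degree at most $dk$ and is orthogonal to $W$. Therefore
\begin{equation}\label{eq:orth}
\langle\psi_a-e_a,wv\rangle=0\qquad\text{for all }v\in V.
\end{equation}

Next we control the large values of $e_a$. We use hypercontractivity in the following form \citep[Chapter~10]{odonnell}. If every atom of every factor of a product distribution has probability at least $\lambda$, then a function $u$ of degree at most $D$ satisfies $\|u\|_h\le(h/\lambda)^{D/2}\|u\|_2$ for all $h\ge2$. For us $\lambda$ and $D=dk$ are constants. Take $h=8/\eta$ and $\xi_a=e_a\one\{|e_a|>\sqrt\epsilon\}$. Then
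\[
\|\xi_a\|_2^2\le\epsilon^{1-h/2}\,\|e_a\|_h^h=O(\epsilon^{1+h/2})=O(\epsilon/n^2).
\]
Let $v_a$ be the orthogonal projection of $\xi_a$ onto $V$ in $L^2(w\mu)$. Lemma~\ref{lem:weights} gives
\[
|wv_a|\le n(\E_\mu wv_a^2)^{1/2}\le n\|\xi_a\|_2=O(\sqrt\epsilon).
\]

Now set
\[
\psi'_a=w(\psi_a-e_a)+w(\xi_a-v_a).
\]
Both terms are orthogonal to $V$ in $L^2(\mu)$, the first by \eqref{eq:orth} and the second by the choice of $v_a$. Since $|e_a-\xi_a|\le\sqrt\epsilon$, we have $|\psi'_a-w\psi_a|\le\delta$ pointwise for some $\delta=O(\sqrt\epsilon)$. Since $\psi_a\ge-1$, it follows that $\psi'_a\ge-1-\delta$. Thus
\[
\tilde D_a=\Big(1+\frac{\psi'_a}{1+\delta}\Big)\mu
\]
is a distribution that agrees with $\mu$ on $V$. By Lemma~\ref{lem:flat}, $r$ is a first-stage output for it. Moreover $\|\psi'_a-\psi_a\|_1\le\delta+H\,\E_\mu(1-w)=o(1)$, so $\tilde D_a$ is within $o(1)$ of $D_a=(1+\psi_a)\mu$.

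\medskip\noindent\emph{Step 5: the hard problem.}
Consider $f(y,z)=C+\sum_i\gamma(y_{S_i})z_i$ over $\Delta_d$. Let $z$ be the decision made from the common output, and choose $a$ with $z_a\le1/d$. Since $\gamma$ is bounded, under $\tilde D_a$ coefficient $a$ has expectation $q+o(1)$ and all the others have expectation $p+o(1)$. The gap is therefore at least
\[
\frac{(1-1/d)\,p}{C+q}-o(1).
\]
Take the infimum over methods and the lower limit in $n$. Then let $d\to\infty$ and $C\to0$, and take the supremum over $P$ and $Q$. This gives $\Gamma_t(\gamma)$, whether it is finite or infinite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Apply Theorem~\ref{thm:staircase}(i) and (iii) with $t=1$. By Lemma~\ref{lem:sandwich}, $\Gamma_1=1$ exactly when $\gamma$ is a sum of functions of one variable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
The plug-in estimates satisfy \eqref{eq:estimates} with $\theta=1/\kappa^+$ and $K=\kappa^+\kappa^-$, which gives the upper bound. For the lower bound, give two disjoint tuples the laws $P$ and $Q$, and consider
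\[
f(y,z)=\epsilon+\frac{\gamma(y_{S_1})}{\gamma(\E_Py)}z_1+(1+\epsilon)\frac{\gamma(y_{S_2})}{\gamma(\E_Qy)}z_2,\qquad z\in\Delta_2.
\]
The plug-in method sees coefficients $1$ and $1+\epsilon$ and chooses $z_1=1$. As $\epsilon\to0$, the ratio of its loss to that of $z_2=1$ tends to
$\frac{\E_P\gamma}{\gamma(\E_Py)}\cdot\frac{\gamma(\E_Qy)}{\E_Q\gamma}$. Take the supremum over $P$ and $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\emph{Step 1: scaling.}
Let $A(x,s)=F(x,s)F(s,x)$. This matrix is symmetric, has positive entries, and has rank at most $M^2$. The function
\[
\tfrac12\sum_{x,s}A(x,s)e^{u_x+u_s}-\sum_xu_x
\]
tends to infinity with $\|u\|$, as is seen by keeping only the terms with $x=s$. At a minimizer, the symmetric matrix $B(x,s)=A(x,s)e^{u_x+u_s}$ has all row sums equal to $1$. Its eigenvalues lie in $[-1,1]$, so its trace norm is at most $M^2$.

Put $h(x)=\sqrt{B(x,x)}$, so that $\sum_xh(x)^2=\tr B\le M^2$. The scaling factors cancel in the following ratio:
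\begin{equation}\label{eq:entry}
\frac{B(x,s)}{h(x)h(s)}=\frac{A(x,s)}{\sqrt{A(x,x)A(s,s)}}\le K^2R^{-2k}R^{2a(x,s)}.
\end{equation}

\medskip\noindent\emph{Step 2: a bounded polynomial.}
Let $J$ be the $b\times b$ matrix with all entries $1/b$. For complex $\zeta$, define
\[
T_\zeta=J+\zeta(\mathrm{Id}-J),\qquad p(\zeta)=\tr\big(B\,T_\zeta^{\otimes k}\big).
\]
Then $p(0)=b^{-k}\sum_{x,s}B(x,s)=1$. For $|\zeta|\le1$ the matrix $T_\zeta$ has operator norm $1$, so $|p(\zeta)|\le M^2$.

The diagonal entries of $T_\zeta$ equal $\alpha=(1+(b-1)\zeta)/b$, and the others equal $(1-\alpha)/(b-1)$. Let $U$ be the $b\times b$ matrix with diagonal entries $R^2|\alpha|$ and other entries $|1-\alpha|/(b-1)$. It is symmetric and nonnegative, with row sums $R^2|\alpha|+|1-\alpha|\le1+2R^2|\alpha|$. This bounds its operator norm, so \eqref{eq:entry} gives
\begin{equation}\label{eq:local}
|p(\zeta)|\le K^2R^{-2k}\,h^\top U^{\otimes k}h\le K^2R^{-2k}M^2\exp(2kR^2|\alpha|).
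\end{equation}

\medskip\noindent\emph{Step 3: three circles.}
Let $\rho=1/(b-1)$, which is less than $1$. The map $\zeta(\omega)=(\omega-\rho)/(1-\rho\omega)$ preserves the closed unit disc and sends $\rho$ to $0$. Under this substitution,
\[
\alpha=\frac{\zeta+\rho}{1+\rho}=\frac{(1-\rho)\,\omega}{1-\rho\omega},
\]
so $|\alpha|\le|\omega|$ whenever $|\omega|\le1$. Let $\Psi(\tau)=\max_{|\omega|=\tau}|p(\zeta(\omega))|$. Hadamard's three-circle theorem states that $\log\Psi(\tau)$ is convex in $\log\tau$. Hence
\[
1\le\Psi(\rho)^L\le\Psi(\rho^L)\,\Psi(1)^{L-1}\le K^2R^{-2k}M^{2L}\exp(2kR^2\rho^L),
\]
where the last step uses \eqref{eq:local} and $\Psi(1)\le M^2$. Taking square roots proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Form two disjoint blocks of targets, each consisting of $k$ groups of $b$ targets. A string $x\in[b]^k$ selects one target from each group of block $j\in\{1,2\}$. Let $y^j(x)$ equal $R$ on these targets and $1$ on all others, and let $\Omega_j=\{y^j(x):x\in[b]^k\}$. Let $\gamma_{j,s}$ be the product of the targets that $s$ selects in block $j$. Then $\gamma_{j,s}(y^j(x))=R^{a(x,s)}$, and $\gamma_{j,s}=1$ on $\Omega_{3-j}$.

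\medskip\noindent\emph{A reduction.}
Suppose that for $j=1,2$ we have a string $s_j$ and distributions $P_j,Q_j$ on $\Omega_j$ with
\[
\E_{P_j}\gamma_{j,s_j}\ge Kq_j,\qquad\text{where }q_j=\E_{Q_j}\gamma_{j,s_j}\ge1.
\]
Suppose also that $\frac12(P_1+Q_2)$ and $\frac12(Q_1+P_2)$ share a first-stage output. We claim that the gap is at least $K/4$. Consider
\[
f(y,z)=C+\gamma_{1,s_1}(y)\,z_1/q_1+\gamma_{2,s_2}(y)\,z_2/q_2,\qquad z\in\Delta_2.
\]
By symmetry, assume that the decision made from the shared output has $z_1\ge1/2$. Under $\frac12(P_1+Q_2)$, the expected coefficient of $z_1$ is at least $K/2$, and that of $z_2$ is $(1+q_2)/(2q_2)\le1$. The ratio is thus at least $K/(4+4C)$. Letting $C\to0$ proves the claim.

\medskip\noindent(i)
Let $Q_j$ be uniform on $\Omega_j$, and apply Lemma~\ref{lem:flat} to $\mu=\frac12(Q_1+Q_2)$. By Carath\'eodory's theorem, some $P_j$ supported on at most $m+1$ points of $\Omega_j$ has $\E_{P_j}g=\E_{Q_j}g$. Both mixtures give $g$ expectation zero, so they share an output. Let $y^j(s_j)$ be a most likely point of $P_j$. Then $\E_{P_j}\gamma_{j,s_j}\ge R^k/(m+1)$, while $q_j=(1+(R-1)/b)^k$. The reduction gives the bound.

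\medskip\noindent(ii)
Let $V_j$ be spanned by the restrictions to $\Omega_j$ of $1$ and the coordinates of $\phi$. Let $K_j$ be the maximum of $\E_P\gamma_{j,s}/\E_Q\gamma_{j,s}$ over strings $s$ and distributions $P,Q$ on $\Omega_j$ that agree on $V_j$. By compactness it is attained, say at $s_j,P_j,Q_j$. For each $s$, Lemma~\ref{lem:sandwich} gives $v_s\in V_j$ with $\gamma_{j,s}\le v_s\le K_j\gamma_{j,s}$ on $\Omega_j$. The matrix $F(x,s)=v_s(y^j(x))$ has rank at most $m+1$, so Lemma~\ref{lem:rank} gives
\[
K_j\ge R^k(m+1)^{-L}\exp\big(-kR^2(b-1)^{-L}\big).
\]
The two mixtures give $\phi$ the same expectation, so the reduction applies with $K=\min(K_1,K_2)$.

\medskip\noindent(iii)
Predict the expected product of every set of $t$ targets. Let $\hat c_i$ be the prediction for the first $t$ targets of $S_i$. Then \eqref{eq:estimates} holds with $\theta=R^{t-k}$ and $K=R^{k-t}$.
\end{proof}

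\begin{proof}[Proof of Corollary~\ref{cor:long}]
We always have $\Gm\le R^k$. If $\log(m+1)=o(k)$, Theorem~\ref{thm:long}(ii) gives
$\liminf k^{-1}\log\Gm\ge\log R-R^22^{-L}$ for every fixed $L$. Now let $L\to\infty$.

Conversely, suppose that $\log(m+1)\ge\beta k$ for some $\beta>0$ and infinitely many $k$. Choose $\delta\in(0,1)$ with $\delta\log(ec/\delta)<\beta$, and let $t=\lfloor\delta k\rfloor$. For all large such $k$ we have $\binom nt\le(ec/\delta)^{\delta k}\le m$. Theorem~\ref{thm:long}(iii) then gives $\Gm\le R^{k-\lfloor\delta k\rfloor}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
Write $\kappa=(R+1)^2/(4R)$, the classical Kantorovich constant. Since $(a-1)(R-a)\ge0$,
\[
\E a^2\le(R+1)\E a-R\le\kappa(\E a)^2,
\]
and likewise for $b$. Cauchy--Schwarz gives $\E[ab]\le\kappa\,\E a\,\E b$. Equality holds when $a=b\in\{1,R\}$ has mean $2R/(R+1)$. Thus $\kappa^+=\kappa$.

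Next let $s=\E a+\E b\in[2,2R]$, so that $\E a\,\E b\le s^2/4$. The inequalities $(a-1)(b-1)\ge0$ and $(R-a)(R-b)\ge0$ give $\E[ab]\ge\max\{s-1,R(s-R)\}$. The function $s^2/(4(s-1))$ increases on $[2,R+1]$, and $s^2/(4R(s-R))$ decreases on $[R+1,2R]$. Both equal $\kappa$ at $s=R+1$, so $\kappa^-\le\kappa$. Equality holds for the uniform distribution $Q$ on $\{(1,R),(R,1)\}$.

Finally, let $K=(R^2+1)/(2R)$. The uniform distribution $P$ on $\{(1,1),(R,R)\}$ has the same one-dimensional marginals as $Q$, and $\E_P[ab]=K\E_Q[ab]$. Hence $\Gamma_1\ge K$. Let $v(a,b)=\frac12(R+1)(a+b)-R$. This equals $ab$ at $(1,1)$ and $(R,R)$, and equals $Kab$ at the other two corners. The functions $v-ab$ and $Kab-v$ are affine in each variable and nonnegative at the corners, so they are nonnegative on $[1,R]^2$. Thus $\Gamma_1\le K$, and rule~\eqref{eq:rule} satisfies \eqref{eq:estimates} with $\theta=1$ and this $K$.
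\end{proof}

\end{document}
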